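# The Exact Memory Cost of Avoiding Catastrophic Forgetting through the NTK Overlap Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must fit each new task while holding only a summary of the earlier ones. In the Neural Tangent Kernel (NTK) regime, PCA-OGD stores $d$ principal directions per task, and its Catastrophic Forgetting (CF) is controlled by the first discarded singular value $\sigma_{d+1}$. We determine how far this guarantee can be improved by an arbitrary learner with $p$ parameters and bounded displacement. For a source and a target task, protecting $d\to\infty$ directions costs $(b^\star+o(1))\,pd$ nats, where $b^\star$ is an explicit function of the norm of the NTK overlap matrix and the allowed displacement. The cost is attained by storing the index of one large random subspace. The matching lower bound rests on Loewner's theorem on operator monotone functions. For unrestricted overlap and any number of tasks, we also determine the optimal CF up to universal constants, for every spectrum and budget.

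## 1 Introduction

In continual learning (CL), tasks arrive one at a time and old data cannot be revisited. Fitting a new task then tends to damage earlier predictions, which is known as Catastrophic Forgetting (McCloskey and Cohen, 1989).

Doan et al. (2021) express CF through the *NTK overlap matrix*, whose singular values are the cosines of the angles between two tasks. They also propose PCA-OGD, which forbids motion along the top $d$ principal directions of each past task, and give a bound on its CF with leading factor $\sigma_{d+1}^2$. The memory is $pd$ real numbers per task, whatever the overlap. We ask how large the index $d$ can be made with a given number of bits, when the learner may store anything.

Our contributions are the following:

- We propose Codebook-OGD, which reproduces the predictions of PCA-OGD on a source and a target task with $b^\star$ nats per parameter and direction. If the overlap is at most $0.9$ and the step may be twice the bound on the OGD step, this is below $0.51$ bit (Theorem 1).
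- We prove that no learner improves the constant $b^\star$. With any smaller constant, CF is $\Omega(\sigma_d^2)$ for every spectrum (Theorem 2).
- Without a bound on the overlap, we show that the optimal CF is the reverse water-filling level of the spectrum, up to universal constants (Theorem 3).

## 2 Related Works

Orthogonal Gradient Descent (OGD) is due to Farajtabar et al. (2020). Besides PCA-OGD, its finite-memory versions include SketchOGD (Min et al., 2023) and ORFit (Min et al., 2022). The latter work shows that principal components are minimax optimal among stored subspaces of a given dimension. Evron et al. (2022) relate the worst-case CF of plain sequential training to principal angles, and Li et al. (2025) trade the rank of a quadratic regularizer against its risk. These results concern particular families of algorithms.

For arbitrary learners, Chen et al. (2022) prove that memory must grow linearly with the number of tasks. Dagan et al. (2019) prove an $\Omega(p^2)$ bound for streaming regression. The closest work is Xu (2027), where a learner with finitely many bits must also fit a new query exactly under a norm constraint. That paper obtains memory laws up to constant or logarithmic factors, and an exact law in a one-direction model that reduces to covering by spherical caps. We obtain the exact constant for many directions, as a function of the overlap and the radius. Our hard instances use zero-labelled random equations, as in Dagan et al. and Xu, followed by a row that partly repeats earlier ones, as in Price and Xun (2024). Storing the first suitable entry of a random codebook is classical and is also used by Xu.

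The main obstacle is that an overlapping target reveals information about the source, which a learner could exploit by binning (Wyner and Ziv, 1976). We control this with the I-MMSE identity (Guo et al., 2005), matrix signal-to-noise ratios (Reeves et al., 2018), and the technique of reducing correlations by conditioning (Raghavendra and Tan, 2012). To our knowledge, combining these with Loewner's theorem is new. Random projection before quantization, used in Theorem 3, appears in Dagan et al. and in Ordentlich and Polyanskiy (2024). Wen et al. (2025) use reverse water-filling in a different, Gaussian model of CL.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\log_+=\max(\log,0)$. Logarithms are natural, so $B$ nats are $B/\log 2$ bits. We set

$$\mathrm{kl}(\eta\|\xi)=\eta\log\frac\eta\xi+(1-\eta)\log\frac{1-\eta}{1-\xi},\qquad \mathrm{mmse}(x\mid U)=\mathbb E\|x-\mathbb E[x\mid U]\|^2 .$$

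A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The letter $g$ denotes a Gaussian vector of $\mathbb R^p$ independent of everything introduced before it.

### 3.2 Continual Learning in the NTK regime

The model is linear in its weights. We place the initialization at $0$ and absorb the initial predictions into the labels. Task $\tau\in[T]$ consists of a feature matrix $\Phi_\tau$ with $p$ columns and at most $n$ rows, and of labels $y_\tau$. If $U_\tau\Sigma_\tau V_\tau^\top$ is the compact SVD of $\Phi_\tau$, the NTK overlap matrix is $O^{j\to k}=V_j^\top V_k$.

Without weight decay, SGD, OGD and PCA-OGD all end the first task at $\omega_1=\Phi_1^+y_1$. Following Doan et al., the CF of task $\tau$ is

$$\Delta^{\tau\to T}=\|\Phi_\tau(\omega_T-\omega_\tau)\|^2 .$$

## 4 Analysis of Catastrophic Forgetting with a budget of bits

### 4.1 A definition of the minimax forgetting

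Fix $\sigma_1\ge\dots\ge\sigma_n>0$, set $\sigma_{n+1}=0$, and let $\mu\in(0,1]$, $R\ge1$ and $T\ge2$.

**Definition 1 (Admissible tasks).** A sequence of $T$ tasks is admissible if:

1. the $i$-th singular value of every $\Phi_\tau$ is at most $\sigma_i$;
2. $\|O^{j\to k}\|\le\mu$ for all $j<k$;
3. some $v^\star$ with $\|v^\star\|\le1$ satisfies $\Phi_\tau(\omega_1+v^\star)=y_\tau$ for all $\tau$.

For $T=2$, the last condition says that the step of OGD with infinite memory has length at most one.

**Definition 2 (Minimax forgetting).** A learner carries between tasks a state with at most $e^B$ values. It has free access to $\omega_1$ and to a random seed independent of the tasks. Its next state and its weights $\omega_\tau$, $\tau\ge2$, are arbitrary measurable functions of these objects and the current task. It must always satisfy $\|\omega_\tau-\omega_1\|\le R$, and on admissible sequences also $\Phi_\tau\omega_\tau=y_\tau$. We define

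$$F(B)=\inf_{\text{learners}}\ \sup_{\text{admissible}}\ \max_{\tau<T}\ \mathbb E\,\Delta^{\tau\to T}.$$

The radius $R$ reflects that a network is linear only near its starting weights. Some such constraint is needed, since the cost below vanishes as $R\to\infty$.

**Definition 3 (Cost of a direction).** For $\mu<1$ and $R>1$, let $\kappa=\mu^2/(1-\mu^2)$. We define $b^\star=b^\star(\mu,R)$ as the infimum of $\frac12\mathrm{kl}(\eta\|\xi)$ over the pairs $0<\eta<\xi<1$ such that

$$\kappa\,\xi(1-\xi)+\eta(1-\eta)\le(R^2-1)(\xi-\eta)^2. \tag{1}$$

Appendix 7.5 shows that the infimum is attained and that

$$0<b^\star<\frac12\log\Big(1+\frac{\kappa}{R^2-1}\Big). \tag{2}$$

### 4.2 Codebook-OGD: one random subspace replaces the top $d$ principal directions

> **Algorithm 1: Codebook-OGD** (parameters $d,\eta,\xi$)
>
> 1. From the seed, draw orthogonal projectors onto $\lfloor e^B\rfloor$ independent uniform subspaces of dimension $\lfloor\eta p\rfloor$.
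> 2. *Source task.* Let $V$ contain the top $d$ columns of $V_1$. Store the index of the first projector $P$ with $\|V^\top PV-\xi I\|\le(n/p)^{1/4}$, or the index $1$ if there is none.
> 3. *Target task.* Compute the SGD step $v_0=\Phi_2^+(y_2-\Phi_2\omega_1)$, and set
> $$A=\frac{\xi I-P}{\xi-\eta},\qquad v=AV_2(V_2^\top AV_2)^{-1}V_2^\top v_0 .$$
> 4. Return $\omega_1+v$ if $v$ is defined and $\|v\|\le R$. Otherwise return $\omega_1+v_0$, with $v_0$ clipped to length $R$.

**Theorem 1 (CF for Codebook-OGD).** *Fix $T=2$, $\mu<1$, $R>1$ and $\delta>0$. Let $p\to\infty$ with $1\le d\le n=o(p)$. If $B\ge(1+\delta)\,b^\star pd$, then*

$$F(B)\le\mu^2\sigma_{d+1}^2+o(\sigma_1^2).$$

*Proof.* See Appendix 7.2.

- The matrix $A$ amplifies the gradient outside the stored subspace and reverses it inside. The two effects cancel on the protected directions.
- On both tasks, the predictions agree asymptotically with those of PCA-OGD. The step also has a component that these tasks do not see, and (1) limits its length.
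- An optimal pair has $\eta>0$, so the stored subspace has dimension proportional to $p$, although only $d=o(p)$ directions are protected.

### 4.3 No learner protects more directions with the same memory

**Theorem 2 (Lower bound).** *Fix $T\ge2$, $\mu<1$, $R>1$ and $\delta\in(0,1)$. Let $p,d\to\infty$ with $d\le n=o(p)$, where the spectrum may depend on $p$. If $B\le(1-\delta)(T-1)\,b^\star pd$, then*

$$\liminf\ F(B)/\sigma_d^2\ \ge\ c_0\delta^2$$

*for a constant $c_0=c_0(\mu,R)>0$.*

*Proof.* See Appendix 7.6.

Thus, for two tasks, the best index in a guarantee of the form $O(\sigma_{d+1}^2)$ is $d\sim B/(b^\star p)$. Taking $d=n$ in both theorems gives a sharp threshold.

**Corollary 1 (Threshold for no forgetting).** *Fix $T=2$, $\mu<1$ and $R>1$. Let all $\sigma_i=1$, $B=bpn$ and $n\to\infty$ with $n=o(p)$. Then $F(B)\to0$ if $b>b^\star$, and $\liminf F(B)>0$ if $b<b^\star$.*

The lower bound uses random source tasks. For $\tau<T$, draw independent Gaussian matrices $G_\tau\in\mathbb R^{p\times n}$ and set

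$$V_\tau=G_\tau(G_\tau^\top G_\tau)^{-1/2},\qquad\Phi_\tau=\mathrm{diag}(\sigma)V_\tau^\top,\qquad y_\tau=0 .$$

Then $\omega_1=0$. Let $M$ consist of the seed and the state after task $T-1$. By independence,

$$\sum_{\tau,i}I(G_\tau e_i;M)\le\sum_\tau I(G_\tau;M)\le B. \tag{3}$$

For $c\in(0,1)$ and $s=\sqrt{1-c^2}$, define

$$\rho_\varepsilon(c)=\frac{(c-\varepsilon/s)_+^2}{R^2-s^2}.$$

**Lemma 1 (A learner that does not forget can denoise).** *Fix $T,\mu,R,\varepsilon$ and let $p\to\infty$ with $n=o(p)$. Let $\tau<T$ and $i\le n$, possibly depending on $p$. Suppose that the worst-case expected CF of the learner is at most $\varepsilon^2\sigma_i^2$. Then for every $c\in(0,\mu)$, uniformly over unit vectors $a$ supported on the first $i$ coordinates,*

$$p^{-1}\,\mathrm{mmse}(G_\tau a\mid M,\ cG_\tau a+sg)\le s^2\big(1-\rho_\varepsilon(c)\big)+o(1).$$

*Proof.* See Appendix 7.3.

The next lemma is the central step. It compares an arbitrary memory of many directions with a Gaussian posterior whose variances are distributed as a random variable $D$.

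**Lemma 2 (Gaussian reduction).** *Consider a sequence of Gaussian matrices $G\in\mathbb R^{p\times d}$ with $d\to\infty$, and random variables $M$ with $I(G;M)\le bpd$, where $b$ is fixed. There is a random variable $D>0$ with $\mathbb ED\le1$ and $\mathbb E[-\log D]\le2b$ such that, for all $t>0$,*

$$\mathbb E\frac{D}{1+tD}\le\limsup\ \sup_{\|a\|=1}p^{-1}\,\mathrm{mmse}(Ga\mid M,\ \sqrt t\,Ga+g).$$

*Proof.* See Appendix 7.4.

**Lemma 3 (Two variances suffice).** *Let $\mu<1$, $R>1$ and $m_0=(1-\mu^2)(1-\rho_0(\mu))$. There is $\beta=\beta(\mu,R)>0$ such that every random variable $D>0$ with $\mathbb ED\le1$ satisfies*

$$\mathbb E[-\log D]\ge2b^\star-\beta\Big(\mathbb E\frac D{1+\kappa D}-m_0\Big).$$

*Proof.* See Appendix 7.5.

### 4.4 Unrestricted overlap leads to reverse water-filling

Constraint (1) forces $1-\eta\ge R^{-2}$ and $1-\xi\le(R^2-1)/\kappa$, so $b^\star\to\infty$ as $\mu\to1$. At $\mu=1$, the cost of a direction depends on the accuracy required of it.

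**Theorem 3 (CF for arbitrary overlap).** *Let $\mu=1$. Fix $T\ge2$, $R\ge1$, $n$, the spectrum and $b>0$. Let $B=(T-1)pb$, and let $\theta>0$ solve*

$$\frac1{2R^2}\sum_{i=1}^n\log_+\frac{\sigma_i^2}{\theta}=b .$$

*Then*

$$e^{-5}\,\theta\le\liminf_{p\to\infty}F(B)\le\limsup_{p\to\infty}F(B)\le72\,\theta .$$

*Proof.* See Appendix 7.7.

**Remark 1.** Doan et al. single out exponentially decaying spectra as favourable to PCA. Take $\sigma_i^2=e^{-\alpha i}$, $T=2$ and $B=pb$, and let $p$, $n$ and $b$ tend to infinity in that order.

- For $\mu<1$ and $R>1$, Theorems 1 and 2 give $\log F\sim-\alpha b/b^\star$.
- For $\mu=1$, Theorem 3 gives $\log F\sim-2R\sqrt{\alpha b}$.

The overlap therefore decides whether CF can decay exponentially in the memory.

## 5 Numerical illustration

We ran no experiments. The table gives upper bounds on $b^\star$ for $R=2$, obtained by substitution and rounded up. They can be compared with the 32 bits per coordinate of a direction stored in single precision.

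| Overlap $\mu$ | Certificate | Bits per parameter and direction |
|---|---|---|
| 0.5 | inequality (2) | 0.08 |
| 0.9 | $(\eta,\xi)=(0.25,\,0.8)$ in (1) | 0.51 |
| 0.99 | $(\eta,\xi)=(0.5,\,0.991)$ in (1) | 1.21 |

## 6 Conclusion

For a given radius, the norm of the NTK overlap matrix determines the exact memory needed to protect a source task from a target task. This identifies the best possible index in the $\sigma_{d+1}^2$ guarantee of PCA-OGD. Our results assume a constant NTK, compatible tasks and large width, and Codebook-OGD searches an exponentially large codebook. For $T>2$ and $\mu<1$ we prove the lower bound but do not claim that its constant is attained. That case and efficient codes remain open.

## 7 Appendix

### 7.1 Results used in the proofs

**Gaussian matrices** (Davidson and Szarek, 2001). With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times r$ Gaussian matrix are within $\sqrt r+t$ of $\sqrt N$. Hence, if $G$ is $p\times r$ Gaussian, $r=o(p)$, and $Q$ is a deterministic projector of rank $k$,

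$$\Big\|\frac{G^\top QG}p-\frac kpI\Big\|=O_{\mathbb P}\big(\sqrt{r/p}\big),\qquad\mathbb E\Big\|\frac G{\sqrt p}-G(G^\top G)^{-1/2}\Big\|\to0. \tag{4}$$

**I-MMSE** (Guo et al., 2005). For square integrable $x$ and any side information $U$,

$$\frac{d}{dt}I(x;\sqrt t\,x+g\mid U)=\frac12\,\mathrm{mmse}(x\mid U,\sqrt t\,x+g),$$

and the right side is nonincreasing in $t$. If $x$ is Gaussian, then

$$I(x;U)\ge I(\sqrt t\,x+g;U)=\tfrac p2\log(1+t)-I(x;\sqrt t\,x+g\mid U).$$

Therefore, with a nonnegative integrand,

$$\frac{I(x;U)}p\ge\frac12\int_0^\infty\Big(\frac1{1+t}-\frac{\mathrm{mmse}(x\mid U,\sqrt t\,x+g)}p\Big)dt. \tag{5}$$

**Loewner's theorem** (see Schilling et al., 2012, Theorems 7.3 and 12.17, applied to $1/m$). Let $m:(0,\infty)\to(0,\infty)$ satisfy $m(S')\preceq m(S)$ for all real symmetric matrices $0\prec S\preceq S'$ of every size. Then, for a constant $m_\infty\ge0$ and a positive measure $\nu$,

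$$m(t)=m_\infty+\int_{[0,\infty)}\frac{\nu(dx)}{t+x}. \tag{6}$$

### 7.2 Proof of Theorem 1

We show that the codebook contains a suitable projector, and that $A$ then acts on both tasks like the projector of PCA-OGD.

The ratio $[\kappa\xi(1-\xi)+\eta(1-\eta)]/(\xi-\eta)^2$ decreases strictly in $\xi$. We can therefore choose $(\eta,\xi)$ satisfying (1) strictly, with $\frac12\mathrm{kl}(\eta\|\xi)<(1+\delta)b^\star$. If $\Phi_1$ has rank below $d$, replace $d$ by this rank; rank zero is trivial. All estimates below are uniform over admissible tasks.

**The search succeeds.** Let $q$ be the probability that one projector passes the test. By rotation invariance, we may compute $q$ with $P$ projecting on the first $k=\lfloor\eta p\rfloor$ coordinates and $V=G(G^\top G)^{-1/2}$, where $G$ is $p\times d$ Gaussian.

Let $\mathbb Q$ be the law under which the first $k$ rows of $G$ have variance $\xi/\eta$ and the others have variance $(1-\xi)/(1-\eta)$. Under $\mathbb Q$, (4) shows that $G^\top PG/p$ and $G^\top G/p$ are within $O_{\mathbb P}(\sqrt{n/p})$ of $\xi I$ and $I$. The test thus passes with probability $1-o(1)$.

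The divergence of $\mathbb Q$ from the original law is $\frac{pd}2(\mathrm{kl}(\eta\|\xi)+o(1))$. By data processing,

$$(1-o(1))\log(1/q)-\log2\le\tfrac{pd}2\big(\mathrm{kl}(\eta\|\xi)+o(1)\big).$$

Hence $q\lfloor e^B\rfloor\to\infty$, and the search succeeds with probability $1-o(1)$. We condition on this event.

**The action of $P$.** Let $\Pi=VV^\top$ and let $\mathcal E$ be the sum of the row spaces of the two tasks. Complete $V$ to an orthonormal basis $[V\ W]$ of $\mathcal E$.

The law of the selected $P$ is invariant under the orthogonal maps that fix $V$. To study $[V\ W]^\top P[V\ W]$, we may thus replace $W$ by $(I-\Pi)G'\big(G'^\top(I-\Pi)G'\big)^{-1/2}$, where $G'$ is an independent Gaussian matrix with at most $2n$ columns.

The matrix $V^\top P(I-\Pi)$ is a contraction of rank at most $n$, so $\|V^\top PW\|=O_{\mathbb P}(\sqrt{n/p})$. The matrix $(I-\Pi)P(I-\Pi)$ lies between the projectors onto $\mathrm{range}(P)\cap\ker\Pi$ and onto $(I-\Pi)\,\mathrm{range}(P)$. Both have rank in $[k-d,k]$, so (4) gives $W^\top PW=\eta I+o_{\mathbb P}(1)$.

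Using $(\xi I-P)^2=\xi^2I+(1-2\xi)P$, we obtain, uniformly over unit vectors $u,u'\in\mathcal E$,

$$u'^\top Au=u'^\top(I-\Pi)u+o_{\mathbb P}(1), \tag{7}$$

$$\|Au\|^2=\frac{\xi(1-\xi)}{(\xi-\eta)^2}\|\Pi u\|^2+\Big(1+\frac{\eta(1-\eta)}{(\xi-\eta)^2}\Big)\|(I-\Pi)u\|^2+o_{\mathbb P}(1). \tag{8}$$

**The step.** We have $V_2^\top v_0=V_2^\top v^\star$ and $V_2^\top(I-\Pi)V_2\succeq(1-\mu^2)I$. By (7), $v$ is defined with probability $1-o(1)$, and

$$v=Ah+o_{\mathbb P}(1),\qquad h=V_2\big(V_2^\top(I-\Pi)V_2\big)^{-1}V_2^\top v^\star .$$

The vector $(I-\Pi)h$ is the step of PCA-OGD. Since $\Phi_1v^\star=0$, it is the orthogonal projection of $v^\star$ on the range of $(I-\Pi)V_2$, so its norm is at most one. Since $h\in\mathrm{range}(V_2)$, we also have $\|V_1^\top h\|^2\le\mu^2\|h\|^2$. Together these give

$$(1-\mu^2)\|\Pi h\|^2+\|V_1^\top(I-\Pi)h\|^2\le\mu^2. \tag{9}$$

In particular $\|\Pi h\|^2\le\kappa$. By (8) and the strict form of (1), $\|v\|\le R$ with probability $1-o(1)$. By (7) and (9),

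$$\|\Phi_1v\|=\|\Phi_1(I-\Pi)h\|+o_{\mathbb P}(\sigma_1)\le\mu\sigma_{d+1}+o_{\mathbb P}(\sigma_1).$$

Both $v$ and $v_0$ fit the target exactly, and $\|v_0\|\le1$, so the learner is valid. Its CF never exceeds $R^2\sigma_1^2$, which turns the last estimate into the stated bound in expectation. ∎

### 7.3 Proof of Lemma 1

We build a last task from the noisy observation and read an estimator off the final weights.

Let $x=G_\tau a$, $z=cx+sg$ and $u=cg-sx$. Then $z$ and $u$ are independent Gaussian vectors, and $x=cz-su$. Fix $\gamma\in(0,1)$ and set

$$\Phi_T=\sigma_1z^\top/\|z\|,\qquad y_T=\sigma_1\gamma s\sqrt p/\|z\| .$$

By (4), the overlap between tasks $\tau$ and $T$ tends in probability to $c<\mu$, and all other overlaps tend to $0$. Let $\Pi$ project on the span of the first $T-1$ tasks. The vector

$$v^\star=\gamma\sqrt p\,\frac{(I-\Pi)g}{\|(I-\Pi)g\|^2}$$

solves all tasks, and its norm tends in probability to $\gamma<1$. So the sequence is admissible with probability $1-o(1)$, uniformly in $a$.

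The vector $w=\omega_T$ is a function of $(M,z)$, and $\|w\|\le R$. On admissible sequences, $\langle w,z\rangle=\gamma s\sqrt p$ and

$$\langle w,V_\tau a\rangle^2\le\|\Phi_\tau w\|^2/\sigma_i^2=\Delta^{\tau\to T}/\sigma_i^2 .$$

By Cauchy–Schwarz, inadmissible sequences contribute $o(1)$ to the following expectations. With (4), we get

$$\mathbb E\langle w,z\rangle/\sqrt p=\gamma s+o(1),\qquad\mathbb E|\langle w,x\rangle|/\sqrt p\le\varepsilon+o(1).$$

Put $w'=w-\gamma sz/\sqrt p$. Since $u=(cz-x)/s$ and $\mathbb E\langle z,u\rangle=0$,

$$\mathbb E\langle w',u\rangle/\sqrt p\ge\gamma c-\varepsilon/s-o(1),\qquad\mathbb E\|w'\|^2\le R^2-\gamma^2s^2+o(1).$$

Let $\hat u=\mathbb E[u\mid M,z]$. Then $\mathbb E\langle w',u\rangle=\mathbb E\langle w',\hat u\rangle$, so Cauchy–Schwarz gives

$$\frac{\mathbb E\|\hat u\|^2}p\ge\frac{(\gamma c-\varepsilon/s)_+^2}{R^2-\gamma^2s^2}-o(1).$$

Finally, $\mathrm{mmse}(x\mid M,z)=s^2(p-\mathbb E\|\hat u\|^2)$. Letting $\gamma\uparrow1$ finishes the proof. ∎

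### 7.4 Proof of Lemma 2

We make a block of columns rotation invariant and almost independent given the memory. Its error matrix is then a scalar function applied to the signal-to-noise matrix, and this function must be operator monotone decreasing.

**Step 1: symmetrization.** Let $U$ be an independent uniform orthogonal $d\times d$ matrix. Let $x_1,\dots,x_d$ be the columns of $GU$, and put $M'=(M,U)$. The matrix $GU$ is Gaussian and independent of $U$, so $I(GU;M')=I(G;M)$.

For a fixed orthogonal $Q$, the triples $(GUQ,M,UQ)$ and $(GU,M,U)$ have the same law, and $UQ$ carries the same information as $U$. Therefore informations and estimation errors given $M'$ are unchanged when the columns are rotated, permuted or changed in sign.

**Step 2: conditioning.** Let $\iota_j=I(x_j;M',x_1,\dots,x_{j-1})$. The chain rule gives $\sum_j\iota_j\le bpd$, and permutation invariance shows that $\iota_j$ is nondecreasing. With $L=\lfloor d^{1/3}\rfloor$,

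$$\iota_{L^2}\le\frac{bpd}{d-L^2+1}=(b+o(1))\,p .$$

Split $[L^2]$ into $L$ consecutive blocks of length $L$. One of them, say $\{j+1,\dots,j+L\}$, satisfies $\iota_{j+L}-\iota_{j+1}\le\iota_{L^2}/L=o(p)$. Put $\mathcal F=(M',x_1,\dots,x_j)$.

Fix $k$ and let $Y=[x_{j+1}\cdots x_{j+k}]$. The total correlation of its columns given $\mathcal F$ is the expected divergence between their conditional joint law and the product of their conditional marginals. Since the columns are unconditionally independent, it equals

$$I(Y;\mathcal F)-\sum_{i\le k}I(x_{j+i};\mathcal F)=\sum_{i\le k}(\iota_{j+i}-\iota_{j+1})=o(p). \tag{10}$$

Define $m_p(t)=p^{-1}\mathrm{mmse}(x_{j+1}\mid\mathcal F,\sqrt t\,x_{j+1}+g)$. This function is nonincreasing and at most $1/(1+t)$. Conditioning on $U$ and discarding $x_1,\dots,x_j$ shows that it is also at most the supremum over $a$ in the statement.

By Helly's selection theorem, we pass to a subsequence, independent of $k$, on which $m_p\to m$ pointwise. Since $I(x_{j+1};\mathcal F)=\iota_{j+1}$, inequality (5) and Fatou's lemma give

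$$\int_0^\infty\Big(\frac1{1+t}-m(t)\Big)dt\le2b. \tag{11}$$

As $m$ is nonincreasing, (11) implies $m>0$ everywhere.

**Step 3: the error matrix converges to $m(S)$.** For a $k\times k$ matrix $S\succ0$, observe $Z=YS^{1/2}+N$, where $N$ is an independent Gaussian matrix. Set

$$\hat Y=\mathbb E[Y\mid\mathcal F,Z],\qquad E_p(S)=p^{-1}\,\mathbb E\,(Y-\hat Y)^\top(Y-\hat Y).$$

Step 1 gives $E_p(Q^\top SQ)=Q^\top E_p(S)Q$ for every orthogonal $Q$. In particular, sign changes show that $E_p(S)$ is diagonal when $S=\mathrm{diag}(t_1,\dots,t_k)$.

For such $S$, let $Z_i$ be the columns of $Z$. The difference

$$\sum_iI(x_{j+i};Z_i\mid\mathcal F)-I(Y;Z\mid\mathcal F)$$

is the total correlation of the $Z_i$ given $\mathcal F$. By data processing and (10), it is $o(p)$. The I-MMSE identity then gives

$$p^{-1}I(Y;Z\mid\mathcal F)\longrightarrow\frac12\sum_i\int_0^{t_i}m(t)\,dt .$$

Write $I(Y;Z\mid\mathcal F)=I(Y;Z_{-i}\mid\mathcal F)+I(x_{j+i};Z_i\mid\mathcal F,Z_{-i})$, where $Z_{-i}$ omits column $i$. By I-MMSE again, the left side of the last display is concave in $t_i$, with derivative $\frac12E_p(S)_{ii}$.

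Derivatives of pointwise convergent concave functions converge wherever the limit is differentiable. Hence $E_p(S)_{ii}\to m(t_i)$ if $m$ is continuous at $t_i$. By rotation, $E_p(S)\to m(S)$ for every $S\succ0$ whose eigenvalues are continuity points of $m$.

**Step 4: operator monotonicity.** Let $0\prec S\preceq S'$ and $C=S'^{-1/2}S^{1/2}$, so that $C^\top C\preceq I$. If $Z'$ is the observation at $S'$ and $N'$ is a fresh Gaussian matrix, then $Z'C+N'(I-C^\top C)^{1/2}$ is an observation at $S$. Each linear combination of the columns of $Y$ is thus estimated at least as well at $S'$ as at $S$. This means that $E_p(S')\preceq E_p(S)$.

Replace $m$ by its right-continuous version, which only lowers it on a countable set. Apply Step 3 to $S+rI$ and $S'+rI$, and let $r\downarrow0$ through values for which all eigenvalues are continuity points. We obtain $m(S')\preceq m(S)$. Since $k$ was arbitrary, $m$ has the form (6).

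**Step 5: identification.** The bound $m(t)\le1/(1+t)$ as $t\to\infty$ gives $m_\infty=0$ and $\nu([0,\infty))\le1$. By (11), this mass equals one. The same bound as $t\to0$ gives $\int x^{-1}\nu(dx)\le1$.

Let $D=1/x$ with $x\sim\nu$. Then $\mathbb ED\le1$ and $m(t)=\mathbb E[D/(1+tD)]$. By (11),

$$\mathbb E\log\frac{1+t}{1+tD}\le2b\quad\text{for all }t>0 .$$

The integrand is at least the integrable variable $-\log\max(1,D)$. Fatou's lemma as $t\to\infty$ gives $\mathbb E[-\log D]\le2b$. ∎

### 7.5 Proof of Lemma 3 and of inequality (2)

We show by duality that an optimal $D$ takes two values, and then compute with such variables.

Let $\psi(x)=x/(1+\kappa x)$. For $e,m>0$, define

$$J(e,m)=\inf\{\mathbb E[-\log D]:\ D>0,\ \mathbb ED\le e,\ \mathbb E\psi(D)\le m\}.$$

This function is finite by Jensen's inequality and the feasibility of small constants. It is nonincreasing, and it is convex because laws can be mixed. Since $R>1$, we have $m_0>0$. Put $J_0=J(1,m_0)$, and let $(-\alpha,-\beta)$ be a subgradient at $(1,m_0)$, so that $\alpha,\beta\ge0$. Since $-\log x\ge J(x,\psi(x))$,

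$$\Lambda(x):=-\log x+\alpha(x-1)+\beta(\psi(x)-m_0)-J_0\ge0\quad\text{for all }x>0. \tag{12}$$

Letting $x\to\infty$ shows that $\alpha>0$. The function

$$x(1+\kappa x)^2\Lambda'(x)=(\alpha x-1)(1+\kappa x)^2+\beta x$$

is a cubic polynomial. Three zeros of the nonnegative function $\Lambda$ would produce five critical points, so $\Lambda$ has at most two zeros.

By (12), every minimizing sequence $D_l$ for $J_0$ satisfies $\mathbb E\Lambda(D_l)\to0$ and $\mathbb ED_l\to1$. Outside any neighbourhood of its zeros, $\Lambda(x)$ is at least a positive multiple of $1+x+|\log x|$. A subsequence therefore converges to a law supported on these zeros, together with the expectations of $x$, $\psi(x)$ and $\log x$. This limit is a minimizer, and every minimizer has mean one.

The constant $1$ is infeasible, since $\psi(1)=1-\mu^2>m_0$. The minimizer therefore takes exactly two values, which we can write as

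$$D=\frac\xi\eta\ \text{ with probability }\eta,\qquad D=\frac{1-\xi}{1-\eta}\ \text{ with probability }1-\eta,$$

where $0<\eta<\xi<1$. For any variable of this form, $\mathbb E[-\log D]=\mathrm{kl}(\eta\|\xi)$. With $c=\mu$, $s^2=1-c^2$ and $\pi=c^2\xi+s^2\eta$, expansion gives

$$\mathbb E\psi(D)=s^2\Big(\frac{\eta\xi}\pi+\frac{(1-\eta)(1-\xi)}{1-\pi}\Big)=s^2\Big(1-\frac{s^2c^2(\xi-\eta)^2}{\pi(1-\pi)}\Big),$$

$$\pi(1-\pi)=c^2\xi(1-\xi)+s^2\eta(1-\eta)+s^2c^2(\xi-\eta)^2 .$$

So $\mathbb E\psi(D)\le m_0$ is equivalent to $\pi(1-\pi)\le s^2(R^2-s^2)(\xi-\eta)^2$, which is (1) after division by $s^2$. Hence $J_0=2b^\star$, the infimum defining $b^\star$ is attained, and $b^\star>0$.

Taking expectations in (12) proves the inequality of the lemma, and evaluating (12) at $x=1$ shows that $\beta>0$. Finally, the constant $(1+\kappa/(R^2-1))^{-1}$ is feasible and less than one. It is therefore not a minimizer, which proves (2). ∎

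### 7.6 Proof of Theorem 2

We combine the three lemmas. Let $\varepsilon>0$ satisfy $\varepsilon^2>\liminf F(B)/\sigma_d^2$. Along a subsequence, there are learners whose worst-case expected CF is at most $\varepsilon^2\sigma_d^2$.

By (3), some $\tau<T$ has $I(G_\tau;M)\le(1-\delta)b^\star pd$. Apply Lemma 2 to the first $d$ columns of $G_\tau$, and Lemma 1 with $i=d$. We obtain $D$ with $\mathbb ED\le1$ and $\mathbb E[-\log D]\le2(1-\delta)b^\star$ such that, for all $c\in(0,\mu)$ and $t=c^2/s^2<\kappa$,

$$\mathbb E\frac D{1+\kappa D}\le\mathbb E\frac D{1+tD}\le s^2\big(1-\rho_\varepsilon(c)\big).$$

Moreover,

$$s^2\big(\rho_0(c)-\rho_\varepsilon(c)\big)\le\frac{2\varepsilon cs}{R^2-s^2}\le\frac{\varepsilon}{R^2-1}.$$

Letting $c\uparrow\mu$ gives $\mathbb E[D/(1+\kappa D)]\le m_0+\varepsilon/(R^2-1)$. By Lemma 3,

$$2(1-\delta)b^\star\ge2b^\star-\frac{\beta\varepsilon}{R^2-1}.$$

The theorem follows with $c_0=\big(2b^\star(R^2-1)/\beta\big)^2$. ∎

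### 7.7 Proof of Theorem 3

**Lower bound.** We integrate Lemma 1 over all overlaps. Let $f>\liminf F(B)$, and take learners with worst-case expected CF at most $f$ along a subsequence.

Fix $\tau<T$ and $i$ such that $\varepsilon=\sqrt f/\sigma_i<1$. Apply (5), Lemma 1 with $a=e_i$, and Fatou's lemma. With the substitution $s^2=1/(1+t)$,

$$\liminf\frac{I(G_\tau e_i;M)}p\ge\int_0^1\rho_\varepsilon(c)\,\frac{ds}s\ge\frac1{R^2}\int_\varepsilon^1\Big(1-s^2-\frac{2\varepsilon}s\Big)\frac{ds}s\ge\frac1{R^2}\Big(\log\frac1\varepsilon-\frac52\Big).$$

Mutual information is nonnegative, so summing with (3) gives

$$b\ge\frac1{2R^2}\sum_i\log_+\frac{\sigma_i^2}{e^5f}.$$

By the definition of $\theta$, this forces $e^5f\ge\theta$.

**Upper bound.** We restrict the model to a random subspace and quantize each task there. Fix $\varepsilon>3\sqrt\theta$, and let $d=\#\{i:\sigma_i\ge\varepsilon\}$ and $\zeta=p^{-1/4}$. From the seed, draw a uniform subspace $H$ of dimension $k=\lfloor p/R^2\rfloor$, with projector $P$.

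Let $\Pi$ project on the span of $v^\star$ and the rows of all tasks. Its rank is bounded, so by (4), with probability $1-o(1)$,

$$\|\Pi(R^2P-I)\Pi\|\le\zeta. \tag{13}$$

We work on this event, on which $R\|V_\tau^\top P\|\le1+\zeta$ for all $\tau$.

*The memory.* Let $\mathcal B$ be the spectral unit ball of linear maps $H\to\mathbb R^d$, and let $K=\mathrm{diag}(\sigma_1,\dots,\sigma_d)\mathcal B$. Since $\varepsilon\mathcal B\subseteq K$, we have $K+\frac\varepsilon2\mathcal B\subseteq\frac32K$. Comparing volumes, a maximal $\varepsilon$-separated subset of $K$ has at most $\prod_{i\le d}(3\sigma_i/\varepsilon)^k$ elements. If $d\ge1$, the logarithm of this number is at most $pb-\Omega(p)$.

Let $N_\tau$ consist of the first $d$ rows of $\Sigma_\tau V_\tau^\top$, padded with zeros if necessary. Then $RN_\tau P/(1+\zeta)\in K$. For each $\tau<T$, the learner stores a net point $C_\tau$ within $\varepsilon$ of this map. It also stores a vector $r_\tau$ within $\zeta$ of $N_\tau v^\star$, which it computes from the labels and $\omega_1$. This costs another $O(\log p)$ nats, so the budget is respected for large $p$. If $d=0$, nothing is stored.

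For every $v\in H$ with $\|v\|\le R$,

$$\|C_\tau v/R-N_\tau v\|\le\varepsilon+\zeta\sigma_1. \tag{14}$$

*The weights.* At intermediate tasks, the learner outputs the interpolant closest to $\omega_1$. At task $T$, it computes $V_T^\top v^\star$ from the labels and solves

$$\min_v\ \max_{\tau<T}\|C_\tau v/R-r_\tau\|\quad\text{subject to}\quad v\in H,\quad\|v\|\le R,\quad\|V_T^\top(v-v^\star)\|\le2\zeta .$$

By (13) and (14), the vector $R^2Pv^\star/(1+\zeta)$ is feasible and has value at most $\varepsilon+o(1)$. By (14) again, a minimizer $v$ satisfies $\|N_\tau(v-v^\star)\|\le2\varepsilon+o(1)$. The remaining singular values of $\Phi_\tau$ are below $\varepsilon$, and $\|V_\tau^\top(v-v^\star)\|\le2+\zeta$. Hence

$$\|\Phi_\tau(v-v^\star)\|^2\le8\varepsilon^2+o(1).$$

To fit task $T$ exactly, replace the component of $v$ in $\mathrm{range}(V_T)$ by that of $v^\star$. If necessary, shrink the orthogonal component until the norm is at most $R$. This moves $v$ by $O(\sqrt\zeta)$, and the learner outputs $\omega_1+v$.

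If a step above is impossible, the learner stores a default value or outputs the interpolant closest to $\omega_1$. This can happen only when (13) fails, and CF is always at most $(R+1)^2\sigma_1^2$. Therefore $\limsup F(B)\le8\varepsilon^2$. Letting $\varepsilon\downarrow3\sqrt\theta$ finishes the proof. ∎
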